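# How much independence does regularized least square regression need?

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the exact capacity independent learning rate of regularized least square regression when the samples are only $k$-wise independent. Let the regression function lie in the range of $L_K^r$, $0<r\le1$, and put $q=\lfloor k/2\rfloor$. The worst-case rate is $m^{-r\theta}$ with
$$\theta=\min\Big\{\frac1{1+2r},\ \frac{q(q+2)}{(q+1)(q+1+2r)}\Big\}.$$
The upper and lower bounds agree up to constants, and the lower bound holds for all regularization parameters at once. Hence the rate for independent samples is guaranteed exactly when $2r(q^2+q-1)\ge1$, which for small $r$ means $k\approx\sqrt{2/r}$. For pairwise independent samples and $r<1/2$ the exact rate is $m^{-3r/(4+4r)}$, so covariance inequalities for pairs of samples cannot yield the optimal rate.

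**Keywords** Regularized least square regression · Integral operator · Limited independence · Capacity independent error bounds

**Mathematics Subject Classifications** 68T05 · 62G08 · 60E15

## 1 Introduction

Let $X$ be a compact metric space and $\rho$ a probability measure on $X\times\mathbb R$. The regression problem is to recover $f_\rho(x)=\mathbb E(y\mid x)$ from a sample $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^m$ whose members have law $\rho$. Given a Mercer kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$, the regularized least square estimator is
$$f_{\mathbf z,\gamma}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\gamma\|f\|_K^2\Big\}.\tag{1.1}$$
For independent samples and a target of smoothness $r$, its capacity independent rate is $m^{-r/(1+2r)}$ [8, 12].

Sun and Wu [10] studied (1.1) for mixing sequences by estimating the second moments of two Hilbert space valued sums. For $r<1/2$ their method gives $m^{-2r/(3+2r)}$ even with independent samples, and their refinement [9] gives $m^{-3r/(4+4r)}$. A footnote in [10] records the conjecture that a more careful integral operator analysis would remove the gap. For independent samples this has since been done with exponential concentration inequalities [6].

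The proof in [10], however, looks at the samples only two at a time. It therefore applies verbatim to pairwise independent samples, for which exponential inequalities fail. This suggests a different question. Is the gap a real feature of pairwise independence, and if so, how many samples must be jointly independent for it to disappear?

We answer this for every order of independence and every $0<r\le1$. The results are stated in Section 2. The upper bound is proved in Sections 3–5, the matching examples are built in Section 6, and the rates are deduced in Section 7.

## 2 Main results

Let $\rho_X$ be the marginal of $\rho$ on $X$, let $\|\cdot\|_{\rho_X}$ be the norm of $L^2_{\rho_X}$, and let $L_Kf=\int_XK(\cdot,x)f(x)\,d\rho_X(x)$. For $0<r\le1$ we write $(K,\rho)\in\mathcal P_r$ if
$$\sup_xK(x,x)\le1,\qquad |y|\le1\ \text{a.s.},\qquad f_\rho=L_K^rg\ \text{ with }\ \|g\|_{\rho_X}\le1 .$$

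**Definition 2.1** The sample $\mathbf z$ is *$k$-wise independent* if every $z_i$ has law $\rho$ and any $k$ of the $z_i$ are independent.

Throughout, $k\ge2$, $q=\lfloor k/2\rfloor$ and
$$\theta_k(r)=\min\Big\{\frac1{1+2r},\ \frac{q(q+2)}{(q+1)(q+1+2r)}\Big\}.\tag{2.1}$$

**Theorem 2.2** *Let $(K,\rho)\in\mathcal P_r$ and let $\mathbf z$ be $k$-wise independent. If $m\gamma\ge36q$ and $0<\eta<1$, then with confidence $1-\eta$*
$$\|f_{\mathbf z,\gamma}-f_\rho\|_{\rho_X}\le\gamma^r+\frac6\eta\left(\frac1{\sqrt{m\gamma}}+\frac{m^{-\frac q{2q+2}}}{\sqrt\gamma}\Big(\frac{9q}{m\gamma}\Big)^{q/2}\right).$$

**Theorem 2.3** *Let $k\ge2$ and $0<r\le1$. There is $c>0$ such that for every sufficiently large $m$ there are a pair $(K,\rho)\in\mathcal P_r$ on a finite set $X$ and a $k$-wise independent sample of size $m$ with*
$$\mathbb P\Big(\inf_{\gamma>0}\|f_{\mathbf z,\gamma}-f_\rho\|_{\rho_X}\ge c\,m^{-r\theta_k(r)}\Big)\ge\frac14 .$$

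The infimum is inside the probability, so no data-driven choice of $\gamma$ can help. A random permutation makes the sample exchangeable without changing (1.1).

**Corollary 2.4** *Under the assumptions of Theorem 2.2, the choice $\gamma=m^{-\theta_k(r)}$ gives*
$$\|f_{\mathbf z,\gamma}-f_\rho\|_{\rho_X}=O\big(m^{-r\theta_k(r)}\big)$$
*in probability, uniformly over $\mathcal P_r$ and all $k$-wise independent samples. This order cannot be improved.*

**Corollary 2.5** *The least $k\ge2$ for which $k$-wise independence guarantees the rate $m^{-r/(1+2r)}$ for (1.1) on $\mathcal P_r$ is*
$$k^*(r)=2\left\lceil\frac{\sqrt{5+2/r}-1}2\right\rceil .$$

The first cases are as follows.

| $k$ | independent rate is guaranteed iff | exponent $r\theta_k(r)$ otherwise |
|---|---|---|
| 2, 3 | $r\ge1/2$ | $3r/(4+4r)$ |
| 4, 5 | $r\ge1/10$ | $8r/(9+6r)$ |
| 6, 7 | $r\ge1/22$ | $15r/(16+8r)$ |

We draw three conclusions.

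1. The gap noted in [10] cannot be closed by any argument that uses only the joint laws of pairs, or of triples. The exponent of [9], which is the case $q=1$ of our upper bound, is the best such an argument can give.

2. Smoothness compensates for dependence, as observed for the upper bounds in [10], and Corollary 2.5 says by how much. Every $r$ needs only a finite order of independence, but no finite order serves all $r$.

3. The usual route to optimal rates shows that the regularized empirical covariance operator dominates a constant multiple of the true one. At the optimal $\gamma$ this requires $2q\ge1/r$ (Proposition 4.1 and Remark 6.5). The estimator needs only $k\approx\sqrt{2/r}$. In between, it is rate optimal even though that comparison can fail by a power of $m$.

Earlier optimal rates for (1.1) with $r<1/2$ assume full independence [5, 6, 12]. For strongly mixing samples, optimal rates are obtained in [10, 11] when $r\ge1/2$. The closest work on limited independence is that of Doron, Murtagh, Vadhan and Zuckerman [3]. They show that $k$-wise independent sampling of about $n^{1+2/k}$ edges spectrally sparsifies a graph on $n$ vertices, and they give lower bounds based on [2]. Our Proposition 4.1 is an operator version of their moment argument. To our knowledge, Theorem 2.2 is new for $k\ge4$, and Theorem 2.3 is new whenever $\theta_k(r)<1/(1+2r)$.

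## 3 Preliminaries

Write $K_x=K(\cdot,x)$, and define operators on $\mathcal H_K$ by
$$T=\mathbb E\,K_x\otimes K_x,\qquad T_{\mathbf x}=\frac1m\sum_{i=1}^mK_{x_i}\otimes K_{x_i}.$$
Then $\|f\|_{\rho_X}=\|T^{1/2}f\|_K$ for $f\in\mathcal H_K$. Let $f_\gamma$ minimize $\mathbb E(y-f(x))^2+\gamma\|f\|_K^2$. Comparison with $f=0$ gives $\mathbb E(y-f_\gamma(x))^2\le1$. The next lemma is from [8]; see also [10, Lemma 3.2 and (4.1)].

**Lemma 3.1** *For $(K,\rho)\in\mathcal P_r$ we have $\|f_\gamma-f_\rho\|_{\rho_X}\le\gamma^r$ and*
$$f_{\mathbf z,\gamma}-f_\gamma=(T_{\mathbf x}+\gamma I)^{-1}\Delta,\qquad\Delta=\frac1m\sum_{i=1}^m\xi(z_i)-\mathbb E\xi,$$
*where $\xi(z)=(y-f_\gamma(x))K_x$.*

For pairwise independent samples it follows that $\mathbb E\|\Delta\|_K^2\le1/m$.

Let $F$ be a function of the sample with values in a separable Hilbert space. We say that $F$ has *degree at most $l$* if it is a sum of square integrable functions, each depending on at most $l$ of the $z_i$. Put $\|F\|_2=(\mathbb E\|F\|^2)^{1/2}$.

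If $F$ has degree at most $q$, then $\|F\|^2$ is a sum of functions of at most $2q$ samples. Therefore
$$\|F\|_2\ \text{ is the same under every $2q$-wise independent law as under }\rho^m.\tag{3.1}$$
In particular, an identity between such functions that holds $\rho^m$-a.s. holds a.s. under every such law.

In the rest of this section expectations refer to $\rho^m$. Let $P_i$ denote integration in $z_i$, and let $Q_i=I-P_i$. The Hoeffding decomposition [4] is given by the mutually orthogonal projections
$$\Pi_l=\sum_{|S|=l}\ \prod_{i\in S}Q_i\prod_{i\notin S}P_i .$$
The range of $\Pi_{\le l}=\Pi_0+\dots+\Pi_l$ consists of the functions of degree at most $l$. Since $\sum_iQ_i=\sum_ll\,\Pi_l$, these functions satisfy
$$\sum_i\|Q_iF\|_2^2\le l\|F\|_2^2,\qquad\sum_i\|Q_iF\|_2\le\sqrt{ml}\,\|F\|_2.\tag{3.2}$$

**Lemma 3.2** *Let $Y(z)$ be a random self-adjoint operator with $\mathbb EY=0$, $\|Y\|\le b$ and $\mathbb EY^2\le bI$. Put $D=\frac1m\sum_iY(z_i)$. If $lb\le m$ and $F,G$ have degree at most $l$, then*
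$$|\mathbb E\langle G,DF\rangle|\le3\sqrt{lb/m}\,\|F\|_2\|G\|_2 .$$

*Proof* Let $Y_i$ be multiplication by $Y(z_i)$. Since $P_iY_iP_i=0$,
$$\mathbb E\langle G,Y_iF\rangle=\mathbb E\langle Q_iG,Y_iP_iF\rangle+\mathbb E\langle Y_iP_iG,Q_iF\rangle+\mathbb E\langle Q_iG,Y_iQ_iF\rangle .$$
As $P_iF$ is independent of $z_i$, we have $\|Y_iP_iF\|_2\le\sqrt b\,\|F\|_2$, and likewise for $G$. Averaging over $i$ and using (3.2) gives the bound $(2\sqrt{lb/m}+lb/m)\|F\|_2\|G\|_2$. □

We apply the lemma to
$$D_\lambda=(T+\lambda I)^{-1/2}(T-T_{\mathbf x})(T+\lambda I)^{-1/2},\qquad\lambda>0.$$
Here $Y=\mathbb E(\varphi\otimes\varphi)-\varphi\otimes\varphi$ with $\varphi=(T+\lambda I)^{-1/2}K_x$. Since $\|\varphi\|_K^2\le1/\lambda$ and $\mathbb E\,\varphi\otimes\varphi\le I$, the hypotheses hold with $b=1/\lambda$. They also hold when $Y$ acts by left multiplication on the space of Hilbert–Schmidt operators.

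## 4 Rough error bounds

**Proposition 4.1** *Let $\mathbf z$ be $2q$-wise independent, $0<\eta<1$ and $\lambda=36q\,\eta^{-1}m^{-q/(q+1)}$. With confidence $1-\eta$ we have $T\le2T_{\mathbf x}+\lambda I$, and consequently*
$$\|(T_{\mathbf x}+\gamma I)^{-1}h\|_{\rho_X}\le\Big(\frac1{\sqrt\gamma}+\frac{\sqrt\lambda}\gamma\Big)\|h\|_K\qquad\text{for all }h\in\mathcal H_K,\ \gamma>0.\tag{4.1}$$

*Proof* The operator $D_\lambda^j$ has degree at most $j$, so by (3.1) we may compute under $\rho^m$ for $j\le q$. First,
$$\mathbb E\|D_\lambda\|_{HS}^2\le\frac{\mathbb E\|\varphi\|_K^4}m\le\frac1{m\lambda^2}.$$
Since $m\lambda\ge q$, Lemma 3.2 applies with $l=q$, $F=D_\lambda^j$ and $G=D_\lambda^{j+1}$ for $1\le j<q$. By induction,
$$\mathbb E\|D_\lambda^q\|_{HS}^2\le\Big(\frac{9q}{m\lambda}\Big)^{q-1}\frac1{m\lambda^2}.$$
As $\|D_\lambda\|^{2q}\le\|D_\lambda^q\|_{HS}^2$, Markov's inequality gives
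$$\mathbb P(\|D_\lambda\|>1/2)\le(36q/m)^q\lambda^{-q-1}\le\eta .$$
When $\|D_\lambda\|\le1/2$ we have $T-T_{\mathbf x}\le\frac12(T+\lambda I)$, which is the first claim. Then (4.1) follows from $(2t+\lambda)/(t+\gamma)^2\le1/\gamma+\lambda/\gamma^2$ for $t\ge0$. □

Taking $h=\Delta$ in (4.1) bounds the sample error by a multiple of $(m\gamma)^{-1/2}(1+\sqrt{\lambda/\gamma})$. This gives the independent rate only when $2q\ge1/r$.

## 5 Refined error bounds

To do better, we solve the equation $(T_{\mathbf x}+\gamma I)F=\Delta$ approximately by a function of degree at most $q-1$, and apply (4.1) only to the residual. Truncating a resolvent equation by degree is a device from the study of interacting particle systems [7].

**Lemma 5.1** *Let $\mathbf z$ be $2q$-wise independent and $\varepsilon=1/(m\gamma)\le1/(36q)$. There is an $\mathcal H_K$-valued $F$ of degree at most $q-1$ such that, with $V=\Delta-(T_{\mathbf x}+\gamma I)F$,*
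$$\mathbb E\|F\|_{\rho_X}^2\le4\varepsilon,\qquad\mathbb E\|V\|_K^2\le\frac{(9q\varepsilon)^{q-1}}m .$$

*Proof* For $q=1$ take $F=0$. Let $q\ge2$. Since $V$ will have degree at most $q$, by (3.1) we may work under $\rho^m$.

Put $u=(T+\gamma I)^{-1/2}\Delta$. It has degree at most one, and $\|u\|_2^2\le\varepsilon$. By Lemma 3.2, the operator $\mathcal D=\Pi_{\le q-1}D_\gamma\Pi_{\le q-1}$ has norm at most $\delta=3\sqrt{q\varepsilon}\le1/2$. Define
$$U=\sum_{j\ge0}\mathcal D^ju,\qquad F=(T+\gamma I)^{-1/2}U,\qquad F'=\Pi_{q-1}F .$$
Then $\|T^{1/2}F\|_2\le\|U\|_2\le2\sqrt\varepsilon$, which is the first estimate. Since $\mathcal D^ju$ has degree at most $j+1$, only the terms with $j\ge q-2$ contribute to $\Pi_{q-1}U$. Hence
$$\|T^{1/2}F'\|_2\le\|\Pi_{q-1}U\|_2\le2\delta^{q-2}\sqrt\varepsilon.\tag{5.1}$$

We have $(T+\gamma I)^{-1/2}V=u-U+D_\gamma U$, and $\Pi_{\le q-1}$ annihilates the right-hand side because $U=u+\mathcal DU$. Thus $V=\Pi_qV$. In the expression
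$$V=\Delta-(T+\gamma I)F+(T-T_{\mathbf x})(F-F')+(T-T_{\mathbf x})F'$$
all terms but the last have degree at most $q-1$. Writing $W_i=T-K_{x_i}\otimes K_{x_i}$, we get
$$\|V\|_2^2=\frac1m\sum_i\mathbb E\langle V,W_iF'\rangle_K .$$

Every Hoeffding component of $Q_iF'$ already involves $z_i$. So $W_iQ_iF'$ has degree at most $q-1$ and is orthogonal to $V$. Moreover $P_iW_iP_i=0$ and $\mathbb EW_i^2\le T$. By (3.2),
$$\|V\|_2^2=\frac1m\sum_i\mathbb E\langle Q_iV,W_iP_iF'\rangle_K\le\sqrt{\frac qm}\,\|V\|_2\,\|T^{1/2}F'\|_2 .$$
With (5.1) this gives $\|V\|_2^2\le4q\varepsilon(9q\varepsilon)^{q-2}/m$, and the second estimate follows. □

*Proof of Theorem 2.2* By Lemmas 3.1 and 5.1,
$$f_{\mathbf z,\gamma}-f_\gamma=F+(T_{\mathbf x}+\gamma I)^{-1}V .$$
Apply Proposition 4.1 with $\eta/3$ in place of $\eta$, so that $\lambda=108q\,\eta^{-1}m^{-q/(q+1)}$. Apply Markov's inequality at level $\eta/3$ to each estimate of Lemma 5.1. With confidence $1-\eta$,
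$$\|f_{\mathbf z,\gamma}-f_\gamma\|_{\rho_X}\le\sqrt{\frac{3\varepsilon}\eta}\Big(3+\sqrt{\frac\lambda\gamma}\,(9q\varepsilon)^{\frac{q-1}2}\Big)\le\frac6\eta\Big(\sqrt\varepsilon+\frac{m^{-\frac q{2q+2}}}{\sqrt\gamma}(9q\varepsilon)^{\frac q2}\Big).$$
Adding $\|f_\gamma-f_\rho\|_{\rho_X}\le\gamma^r$ completes the proof. □

## 6 Lower bounds

**Proposition 6.1** *Let $q\ge1$, $0<r\le1$ and $q/(q+1)<\theta<1$. For all large $m$ there are $(K,\rho)\in\mathcal P_r$ on a finite set and a $(2q+1)$-wise independent sample such that, with probability at least $1/4$,*
$$\inf_{\gamma>0}\|f_{\mathbf z,\gamma}-f_\rho\|_{\rho_X}^2\ge c\min\Big\{m^{-2r\theta},\ m^{(q+1)\theta-\frac{q(q+2)}{q+1}}\Big\}.$$

In this section $c$ and $C$ are positive constants that depend only on $q$, and $m$ is large.

The example works as follows. Label noise passes through many chains of length $q$. The sign that leaves a chain is a product of $q$ majority votes, so it cannot be seen from fewer than $q$ samples. We align these signs with one random Hadamard vector. The aligned signal then enters a coordinate whose sample points are almost all missing.

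### 6.1 The regression problem

Let $N$ and $d$ be the powers of two with
$$m^\theta\le N<2m^\theta,\qquad m^{q/(q+1)}\le d<2m^{q/(q+1)} .$$
Put $p=1/(2(q+1)N)$ and $n=mp$. Both $n$ and $N/d$ grow like positive powers of $m$.

Let $w_1,\dots,w_N$ be an orthonormal basis of $\mathbb R^N$ with all entries $\pm N^{-1/2}$. Split $\{1,\dots,N\}$ into $d$ groups of equal size, and let $j(s)$ be the group containing $s$.

A point $z=(x,y)$ is generated from a random *site* and an independent fair sign $\sigma$. One site, denoted $*$, has probability $1/2$. The *chain sites* $(a,l)$, with $1\le a\le N$ and $1\le l\le q$, and the *link sites* $(s,0)$, with $1\le s\le N$, have probability $p$ each.

Hypotheses are indexed by $v=(u,\beta,e)\in\mathbb R^{N\times q}\times\mathbb R^d\times\mathbb R$. We write $t=(u_{a,q})_{a=1}^N$ for the vector of last chain coordinates. The following table defines $\rho$ and the functions $f_v$.

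| site | $x$ | $y$ | $f_v(x)$ |
|---|---|---|---|
| $*$ | $*$ | $(4N)^{-r}$ | $N^{-1/2}e$ |
| $(a,1)$ | $(a,1)$ | $\sigma$ | $u_{a,1}$ |
| $(a,l)$, $l\ge2$ | $(a,l,\sigma)$ | $0$ | $u_{a,l}-\sigma u_{a,l-1}$ |
| $(s,0)$ | $(s,0,\sigma)$ | $0$ | $\frac{1+\sigma}2\big(\beta_{j(s)}+\langle w_s,t\rangle\big)$ |

Thus $f_v(x)=\langle v,\Phi(x)\rangle$ with $|\Phi(x)|^2\le2$, where $|\cdot|$ is the Euclidean norm. Let $K(x,x')=\frac12\langle\Phi(x),\Phi(x')\rangle$. The regression function is $f_\rho=(4N)^{-r}\mathbf 1_{\{*\}}$, an eigenfunction of $L_K$ with eigenvalue $1/(4N)$. Hence $(K,\rho)\in\mathcal P_r$.

The estimator (1.1) is $f_v$ for the $v$ that minimizes
$$\sum_{i=1}^m(f_v(x_i)-y_i)^2+\Lambda|v|^2,\qquad\Lambda=2m\gamma.\tag{6.1}$$

### 6.2 The sample

We use the following construction of Alon, Babai and Itai [1].

**Lemma 6.2** *For $L\ge2$ there is a random vector $B\in\{\pm1\}^L$ with $(2q+1)$-wise independent fair coordinates, such that $B$ and $-B$ have the same law and $B$ is a constant vector with probability at least $(2L)^{-q}$.*

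*Proof* Take distinct elements $\tau_1,\dots,\tau_L$ of a field $\mathbb F$ of characteristic two with $|\mathbb F|<2L$. Consider the vectors $(1,\tau_i,\tau_i^3,\dots,\tau_i^{2q-1})\in\mathbb F_2\times\mathbb F^q$.

Any $2q+1$ of them are linearly independent over $\mathbb F_2$. Indeed, a nonempty subfamily with sum zero has even size, hence size at most $2q$. By squaring, its power sums of orders $1,\dots,2q$ all vanish. This contradicts the nonvanishing of the Vandermonde determinant of its nonzero elements.

Apply a uniformly random $\mathbb F_2$-linear functional to these vectors and convert the bits to signs. The result is constant whenever the functional vanishes on $\{0\}\times\mathbb F^q$, and the first coordinate gives the symmetry. □

Draw the $m$ sites independently. Call them *balanced* if every site other than $*$ occurs between $n-n^{2/3}$ and $n+n^{2/3}$ times. By Chernoff's inequality this has probability $1-o(1)$. If the sites are not balanced, draw all signs $\sigma_i$ independently. If they are balanced, draw the signs at $*$ independently and the others as follows.

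*Link signs.* Each group contains at most $L=\lfloor m/(2d)\rfloor$ sample points at link sites. Independently for each group $j$, take a copy $B^j$ of $B$ and an independent uniform element $s_j$ of the group. Assign the coordinates of $B^j$ to the group's link points in order of appearance. A point at $(s_j,0)$ receives its coordinate as its sign, and every other link point of the group receives the negative of its coordinate.

Let $J=\{j:B^j\text{ is constant}\}$. Choose $j^*$ uniformly from $J$, or uniformly from all groups if $J$ is empty, and put $s^*=s_{j^*}$. By symmetry, $s^*$ is uniform on $\{1,\dots,N\}$.

*Chain signs.* With a new fair sign $\chi$, put
$$\zeta_a=\chi\sqrt N\,w_{s^*}(a)\in\{\pm1\}.$$
Let $S_{a,l}$ be the sum of the signs at site $(a,l)$. Let $M_{a,l}$ be the sign of $S_{a,l}$, with ties decided by the first point at that site, and put $\psi_a=\prod_{l=1}^qM_{a,l}$. Given everything drawn so far, and independently for each $a$, draw the signs in chain $a$ uniformly subject to $\psi_a=\zeta_a$. Their density with respect to independent fair signs is $1+\zeta_a\psi_a$.

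**Lemma 6.3** *This sample is $(2q+1)$-wise independent.*

*Proof* Condition on balanced sites. It suffices to show that $\mathbb E\prod_{i\in I}\sigma_i=0$ for every nonempty set $I$ of at most $2q+1$ points outside $*$.

Let $I_0$ be the set of link points in $I$, and let $A$ be the set of chains that $I$ meets. Given $\zeta$ and the link signs, a chain $a\in A$ contributes a deterministic multiple of $\zeta_a$. Each $M_{a,l}$ has mean zero under independent signs, so this multiple is zero unless $I$ meets all $q$ sites of the chain. We may therefore assume $q|A|+|I_0|\le2q+1$, and must show that
$$\mathbb E\prod_{a\in A}\zeta_a\prod_{i\in I_0}\sigma_i=0 .$$
The case $|A|\ge4$ cannot occur. The remaining cases are these.

- If $|A|$ is odd, average over $\chi$.
- If $A$ is empty, condition on $s_1,\dots,s_d$ and use Lemma 6.2.
- If $A=\{a,a'\}$ and $I_0$ is empty, the expectation is $\sum_sw_s(a)w_s(a')=0$.
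- If $|A|=2$ and $|I_0|=1$, replace every $B^j$ by $-B^j$. This preserves the law, leaves $J$ and $\zeta$ unchanged, and reverses the link sign. □

Let $\nu_s$ be the number of sample points at $(s,0)$ with sign $+1$, and let $Z_a=\prod_{l=1}^q|S_{a,l}|$. By construction, $\prod_lS_{a,l}=\zeta_aZ_a$ when the sites are balanced.

**Lemma 6.4** *With probability at least $1/4$, the sites are balanced and*
$$\nu_{s^*}\ge n/2,\qquad\nu_s=0\ \text{ for all other $s$ in group }j^*,\tag{6.2}$$
$$\max_{a,l}|S_{a,l}|\le n^{2/3},\qquad\sum_aZ_a\ge cNn^{q/2},\qquad\sum_aZ_a^2\le CNn^q.\tag{6.3}$$

*Proof* Condition on balanced sites. Each $B^j$ is constant with probability at least $(d/m)^q\ge1/d$. So with probability at least $\frac12(1-(1-1/d)^d)>0.3$, the set $J$ is nonempty and $B^{j^*}=(1,\dots,1)$. This implies (6.2).

Reversing all signs at $(a,1)$ reverses $\psi_a$ and preserves every $|S_{a,l}|$. Hence the $|S_{a,l}|$ have the same joint law as under independent signs. The first part of (6.3) then holds with probability $1-o(1)$ by Hoeffding's inequality.

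The variables $Z_a/n^{q/2}$ are independent. By Khintchine's inequality they have means at least $c$ and fourth moments at most $C$. Chebyshev's inequality gives the other two parts of (6.3) with probability $1-o(1)$. □

### 6.3 The error of the estimator

*Proof of Proposition 6.1* Work on the event of Lemma 6.4. Fix any $\gamma>0$ and let $v$ minimize (6.1).

*Step 1: large $\gamma$.* The variable $e$ decouples from the others. If $m_*$ sample points lie at $*$, then $f_v(*)=(4N)^{-r}m_*/(m_*+\Lambda N)$. When $\Lambda\ge m/N$ this is at most half of $f_\rho(*)$, so the squared error is at least $cN^{-2r}$, as required. From now on let $\Lambda<m/N=2(q+1)n$.

*Step 2: eliminating the chains.* Let $n_{a,l}$ be the number of sample points at $(a,l)$, with $n_{a,q+1}=0$. Up to a constant, chain $a$ and its penalty contribute
$$u_a^{\top}A_au_a-2S_{a,1}u_{a,1}$$
to (6.1). Here $A_a$ is the symmetric tridiagonal matrix with diagonal entries $n_{a,l}+n_{a,l+1}+\Lambda$ and with $(l-1,l)$ entry $-S_{a,l}$. Let $A_a'$ be its leading block of order $q-1$. By (6.3) and Gershgorin's theorem, the eigenvalues of $A_a'$ lie in $[n,Cn]$.

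Minimizing over $u_{a,1},\dots,u_{a,q-1}$ leaves $\kappa_at_a^2-2h_at_a$ plus a constant, where
$$\kappa_a=n_{a,q}+\Lambda-S_{a,q}^2\,\big((A_a')^{-1}\big)_{q-1,q-1},\qquad h_a=\frac{\prod_{l=1}^qS_{a,l}}{\det A_a'}=\frac{\zeta_aZ_a}{\det A_a'} .$$
For $q=1$ these read $\kappa_a=n_{a,1}+\Lambda$ and $h_a=S_{a,1}$.

Put $H=\sqrt N\,n^{1-q/2}$. The products $w_{s^*}(a)h_a$ all have the sign of $\chi$ or vanish. So (6.3) gives
$$|\kappa_a-(n+\Lambda)|\le2n^{2/3},\qquad|\langle w_{s^*},h\rangle|\ge cH,\qquad|h|\le CH.\tag{6.4}$$

*Step 3: the coordinate $\beta_{j^*}$ is large.* The pair $(t,\beta)$ minimizes
$$\sum_a(\kappa_at_a^2-2h_at_a)+\sum_s\nu_s\big(\beta_{j(s)}+\langle w_s,t\rangle\big)^2+\Lambda|\beta|^2.\tag{6.5}$$
Comparison with $(0,0)$ shows $\sum_a\kappa_at_a^2\le2\langle h,t\rangle$, and hence
$$|t|\le CH/n.\tag{6.6}$$

By (6.2), differentiating (6.5) in $\beta_{j^*}$ gives $\nu_{s^*}(\beta_{j^*}+\langle w_{s^*},t\rangle)+\Lambda\beta_{j^*}=0$. Therefore
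$$|\langle w_{s^*},t\rangle|\le C|\beta_{j^*}|.\tag{6.7}$$

Next differentiate in the direction that adds $w_{s^*}$ to $t$ and subtracts $1$ from $\beta_{j^*}$. By (6.2) and orthonormality, the middle sum in (6.5) is constant in this direction. Thus
$$\langle w_{s^*},h\rangle=\sum_a\kappa_aw_{s^*}(a)t_a-\Lambda\beta_{j^*}.$$
Using (6.4), (6.6) and (6.7), we obtain
$$cH\le(n+\Lambda)|\langle w_{s^*},t\rangle|+2n^{2/3}|t|+\Lambda|\beta_{j^*}|\le Cn|\beta_{j^*}|+Cn^{-1/3}H .$$
Hence $|\beta_{j^*}|\ge cH/n$.

*Step 4: the population error.* Each input $(s,0,+1)$ has mass $p/2$, and $f_\rho$ vanishes there. Sum over the $N/d$ indices $s$ in group $j^*$ and use the triangle and Bessel inequalities:
$$\|f_v-f_\rho\|_{\rho_X}\ge\sqrt{p/2}\,\Big(\sqrt{N/d}\,|\beta_{j^*}|-|t|\Big)\ge\frac{cH}{n\sqrt d}.$$
The last step uses (6.6) and $N/d\to\infty$. Finally,
$$\frac{H^2}{n^2d}=\frac N{n^qd}\ge c\,m^{(q+1)\theta-q-\frac q{q+1}}=c\,m^{(q+1)\theta-\frac{q(q+2)}{q+1}} .$$
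Neither the event nor the constants depend on $\gamma$, so the proposition follows. □

**Remark 6.5** Suppose $2q<1/r$. Then $\theta=1/(1+2r)$ is admissible in Proposition 6.1. Take $\gamma=m^{-\theta}$, and let $f$ have $\beta_{j^*}=1$ and all other coordinates zero. On the event of Lemma 6.4,
$$\langle Tf,f\rangle_K\ge c/d,\qquad\langle(T_{\mathbf x}+\gamma I)f,f\rangle_K\le C/N .$$
So the comparison $T\le C(T_{\mathbf x}+\gamma I)$ fails by a power of $m$.

## 7 Learning rates

Denote the two entries of the minimum in (2.1) by $\theta'$ and $\theta''$, in that order. Clearing denominators shows that
$$\theta''\ge\theta'\iff2r(q^2+q-1)\ge1\iff(2q+1)^2\ge5+2/r.\tag{7.1}$$

*Proof of Theorem 2.3* Suppose first that $\theta''<\theta'$. Then $r<1/2$ by (7.1), and hence $q/(q+1)<\theta''<1$. With $\theta=\theta''$ the two terms in Proposition 6.1 are equal. Since $k\le2q+1$, the claim follows.

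Otherwise an independent sample suffices. Take the problem of Section 6.1 with $\theta=\theta'$ and chains of length one, and set $f_v=0$ at the link sites. If $\Lambda\ge m/N$, Step 1 gives squared error at least $cN^{-2r}$. If $\Lambda<m/N$, we use $u_{a,1}=S_{a,1}/(n_{a,1}+\Lambda)$. With probability $1-o(1)$ the sites are balanced and $\sum_aS_{a,1}^2\ge Nn/2$. On this event the squared error is at least $p\sum_au_{a,1}^2\ge c/n$. Both $N^{-2r}$ and $1/n$ have order $m^{-2r\theta'}$. □

*Proof of Corollaries 2.4 and 2.5* Take $\gamma=m^{-\theta}$ with $\theta=\theta_k(r)<1$, so that $m\gamma\ge36q$ for large $m$. In Theorem 2.2, the term $(m\gamma)^{-1/2}$ is $O(\gamma^r)$ because $\theta\le\theta'$. The last term is $O(\gamma^r)$ because $\theta\le\theta''$. Together with Theorem 2.3 this proves Corollary 2.4. Corollary 2.5 then follows from (7.1). □

## 8 Discussions

We have found the worst-case rate of (1.1) for every order of independence. The rate improves only when $k$ reaches the next even number, and it equals the independent rate from $k^*(r)=\sqrt{2/r}+O(1)$ on. The lower bound is a worst-case statement, and its examples depend on $m$.

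The loss belongs to the scheme (1.1) in the following sense. If $\rho_X$ is known, one can use $(T+\gamma I)^{-1}\frac1m\sum_iy_iK_{x_i}$ instead. Under pairwise independence this estimator has mean $f_\gamma$ and variance at most $1/(4m\gamma)$ in $L^2_{\rho_X}$. It therefore attains $m^{-r/(1+2r)}$ for all $0<r\le1$. We do not know whether some estimator does so without knowledge of $\rho_X$.

For small $\gamma$, the error exhibited in Section 6 is large on a set of small measure. Our lower bound therefore does not cover the estimator truncated to $[-1,1]$. The exact rate of that estimator, and the effect of capacity assumptions on $k^*(r)$, are not settled here.
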